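# A Short Proof of Asymptotic Normality for Local Polynomial Regression on Symmetric Positive Definite Matrices

Claude

*Autonomous unpublished manuscript*

## Summary

Yuan, Zhu, Lin and Marron (2012) studied local polynomial regression of degree $p$ for symmetric positive definite responses under the trace metric. Their main theorem asserts that the estimating equation has a consistent, asymptotically normal root. We give a short proof that uses only the first six of their nine conditions for this metric. A complex-variable estimate bounds all derivatives of the loss at once, after which the proof needs only Scheffé's lemma, Chebyshev's inequality and Lindeberg's theorem. With the root centred at its population counterpart, the limit holds for every $p$ and all bandwidths with $h\to0$ and $nh\to\infty$. The explicit centring printed in the original theorem is false in that generality, as we show by examples. We recover it when $nh^{2p+3}$ is bounded and, under an added differentiability condition, when $nh^{2p+5}\to0$. Under the same added condition we supply the missing bias term.

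## 1. Introduction

Diffusion tensors, deformation tensors and connectivity matrices are symmetric positive definite (SPD), and they are often recorded along a covariate such as age or position on a fiber tract. Yuan et al. (2012) proposed to smooth such data by fitting a polynomial in a tangent space and measuring the errors by geodesic distance. For the Log-Euclidean metric this is ordinary local polynomial regression of matrix logarithms. For the trace metric the criterion is nonlinear and need not be convex. Its analysis, their Theorem 2, is the subject of this paper.

Several lines of work are close. Fan and Jiang (2000) proved existence and normality of local M-estimators for real responses, and Bhattacharya and Patrangenaru (2005) proved central limit theorems for intrinsic means. Petersen and Müller (2019) and Schötz (2022) obtained rates for local regression in metric spaces. Chouaf and Liu (2026) proved normality of an undersmoothed local constant estimator for spatially dependent responses of bounded support. Miyazaki and Im (2026) proved normality of the local linear Fréchet estimator, which is a different estimator, assuming twice differentiable conditional densities and, for unbounded responses, moment conditions on derivatives of the loss. They also observed that its bias need not be determined by the regression curve alone. Like them, we centre at a population minimizer.

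The usual argument for local M-estimators expands the score about the true curve and estimates several random sums separately. It needs a modulus of continuity for the Hessian, a bound on the linearization error and a Lyapunov moment. These appear as conditions (C8) and (C9) of Yuan et al. Their proof is in a supplement that we have not seen, and we know of no other proof for this estimator in general degree. Our comparisons are therefore with their hypotheses and with that usual argument. The contributions are as follows.

- One estimate (Lemma 1) shows that every derivative of the loss grows at most linearly in the distance to the response. No Hessian or curvature formula is computed.
- After rescaling, the loss is free of $n$ and $h$, and the local law of the data converges in a weighted total variation norm (Lemma 2). One variance bound then gives the law of large numbers, and Lindeberg's condition needs no extra moment. The bias becomes a deterministic calculation.
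- Conditions (C7)–(C9) are removed. We also determine when the printed centring is valid (Corollary 1) and show that it needs restrictions (Section 4).

Linear growth of the first two derivatives is classical in comparison geometry. Hirai et al. (2023) bounded the third covariant derivative by explicit calculation. Our proof uses instead the classical fact, familiar from the Borel–Carathéodory inequality, that the imaginary part of a holomorphic function controls its derivatives.

Section 2 defines the estimator and Section 3 states the results. Section 4 gives the examples, and Section 5 concludes. Assumptions are listed in Appendix A and all results are proved in Appendix B.

## 2. Intrinsic Local Polynomial Regression under the Trace Metric

### 2.1. Trace Metric

The trace metric on $m\times m$ SPD matrices is $\langle U,V\rangle_P=\operatorname{tr}(UP^{-1}VP^{-1})$. Its geodesic distance and logarithm map are given by

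$$g(S,P)^2=\operatorname{tr}\log^2(S^{-1}P),\qquad \operatorname{Log}_PS=G\log(G^{-1}SG^{-\top})G^\top\quad(GG^\top=P).$$

The distance is invariant under congruence, and $\operatorname{Log}_PS$ has length $g(S,P)$. We use two standard facts.

**(F1)** The differential of $P\mapsto g(S,P)^2$ is $V\mapsto-2\langle\operatorname{Log}_PS,V\rangle_P$ (Karcher, 1977).

**(F2)** For symmetric $U$ and $V$, $g(e^U,e^V)\ge\|U-V\|_F$, where $\|\cdot\|_F$ is the Frobenius norm (Bhatia, 2007, Theorem 6.1.4).

Symmetric and lower triangular matrices are identified with vectors in $\mathbb R^q$, $q=m(m+1)/2$, by listing their lower triangles.

### 2.2. The Estimator

Let $(x_i,S_i)$, $i=1,\dots,n$, be independent copies of $(X,S)$, where $X$ is real with density $f$. The regression function $D$ is defined by

$$E\{\operatorname{Log}_{D(x)}S\mid X=x\}=0.\tag{1}$$

Let $G(x)$ be the Cholesky factor of $D(x)$. Fix $x_0$, and put $G_0=G(x_0)$ and $Y(x)=\log\{G_0^{-1}D(x)G_0^{-\top}\}$. For a degree $p\ge0$, called $k_0$ by Yuan et al., the target is

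$$\alpha=\bigl(G_0,\;Y'(x_0),\dots,Y^{(p)}(x_0)/p!\bigr).$$

For $a=(G,Y)\in\mathbb R^{2q}$, with $G$ lower triangular and $Y$ symmetric, let

$$\psi(S,a)=g(S,Ge^YG^\top)^2 .$$

For $\theta=(\theta_0,\dots,\theta_p)\in\mathbb R^{(p+1)q}$, define the matrix $Z(t)$ by $Z(t)\theta=(\theta_0,\;t\theta_1+\dots+t^p\theta_p)$. Given a kernel $K$ and a bandwidth $h$, set $t_i=(x_i-x_0)/h$ and

$$\ell_\theta(t,S)=K(t)\,\psi(S,Z(t)\theta),\qquad L_n(\theta)=\frac1{nh}\sum_{i=1}^n\ell_\theta(t_i,S_i),\qquad \bar L_h(\theta)=EL_n(\theta).$$

Let $\mathcal H=\operatorname{diag}(1,h,\dots,h^p)\otimes I_q$. The criterion of Yuan et al. is $nL_n(\mathcal H\,\cdot)$, so $\hat\alpha$ solves their estimating equation exactly when $\mathcal H\hat\alpha$ is a critical point of $L_n$. As $h\to0$, $\mathcal H\alpha$ tends to $\theta_*=(G_0,0,\dots,0)$.

## 3. Asymptotic Properties

### 3.1. Interior Points

We need some notation. Represent the true curve by

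$$a(x)=(G_0,Y(x))\ \text{ if }p\ge1,\qquad a(x)=(G(x),0)\ \text{ if }p=0,$$

and let $a_k=a^{(k)}(x_0)/k!$. In both cases $a(x)$ corresponds to the matrix $D(x)$, $a_0=(G_0,0)$, and

$$Z(t)\mathcal H\alpha=\sum_{k=0}^p(ht)^ka_k.\tag{2}$$

Write $\partial$ for differentiation in $a$, and $v^{\otimes2}=vv^\top$. Define

$$\Psi(x)=E\{\partial^2\psi(S,a(x))\mid X=x\},\qquad \Sigma=E\{\partial\psi(S,a_0)^{\otimes2}\mid X=x_0\},$$

and regard $\mathcal T=E\{\partial^3\psi(S,a_0)\mid X=x_0\}$ as a vector-valued bilinear form. The symbols $f,f',\Psi,\Psi'$ without an argument denote values at $x_0$. Put

$$\mathcal N=\int KZ^\top\Psi Z\,dt,\qquad \mathcal N^*=\int K^2Z^\top\Sigma Z\,dt,\qquad \Omega=f^{-1}\mathcal N^{-1}\mathcal N^*\mathcal N^{-1}.$$

Lemma 3 shows that $\mathcal N$ is invertible. For an $\mathbb R^{2q}$-valued function $\varphi$ of $t$, let

$$\Pi\varphi=\mathcal N^{-1}\int K(t)Z(t)^\top\varphi(t)\,dt,$$

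so that $\Pi(\Psi Zb)=b$ for every vector $b$. Finally, let

$$\beta_1=\Pi(t^{p+1}\Psi a_{p+1}),\qquad \beta_2=\Pi\{t^{p+2}\Psi(a_{p+2}+a_{p+1}f'/f)\},$$

$$\kappa=-\Pi\bigl\{t(f'/f)\Psi Z\beta_1+t\Psi'e_*+\tfrac12\mathbf 1_{\{p=0\}}\mathcal T[e_*,e_*]\bigr\},\qquad e_*(t)=Z(t)\beta_1-t^{p+1}a_{p+1}.$$

**Theorem 1.** *Let $x_0$ be an interior point of the support of $f$, and assume (A1)–(A6) of Appendix A. There is a closed ball $B$ centred at $\theta_*$ for which the following hold.*

*(i) For small $h$, $\bar L_h$ has exactly one critical point $\theta_h$ in $B$. With probability tending to one, $L_n$ has exactly one critical point $\mathcal H\hat\alpha$ in $B$, and this point minimizes $L_n$ over $B$. Moreover, $\mathcal H(\hat\alpha-\alpha)\to0$ in probability.*

*(ii) With the nonrandom vector $b_h=\theta_h-\mathcal H\alpha$,*

$$\sqrt{nh}\,\{\mathcal H(\hat\alpha-\alpha)-b_h\}\to N(0,\Omega)\quad\text{in distribution.}$$

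*(iii) $b_h=h^{p+1}\beta_1+o(h^{p+1})$.*

*(iv) If (A7) also holds, then $b_h=h^{p+1}\beta_1+h^{p+2}(\beta_2+\kappa)+o(h^{p+2})$.*

Part (i) contains Theorem 2(i) of Yuan et al. To compare the other parts, let $u_k=\int t^kK$ and $v_k=\int t^kK^2$. Let $\Psi_1,\Psi_2,\Psi_3$ be the $GG$, $GY$ and $YY$ blocks of $\Psi$. Multiplying out the blocks shows that $\mathcal N$, $\mathcal N^*$ and $\Omega$ are their matrices, and that $\Omega$ is their $\Omega_0$ when $p=0$.

Their centring is

$$b_h^\circ=h^{p+1}\beta_1+h^{p+2}\beta_2 .$$

Indeed, for $p=0$ we have $\beta_1=0$ and $\beta_2=u_2\{G'(x_0)f'/f+G''(x_0)/2\}$, which gives their (31). For $p\ge1$,

$$\int KZ^\top\Psi\,t^j(0,y)\,dt=(u_j\Psi_2y,\;u_{j+1}\Psi_3y,\dots,u_{j+p}\Psi_3y).$$

Since the odd moments of $K$ vanish, $b_h^\circ=h^{p+1}\mathcal N^{-1}\aleph(x_0;h)/(p+1)!$, which gives their (32).

In this comparison we correct some evident misprints. In their $\mathcal N^*$ we read $v_0$ for $u_0$ and $\otimes$ for $\oplus$. In $\aleph$ we read $\mathbf 1_{k_0}$ as an identity matrix and the derivatives as ordinary derivatives. Blocks are transposed where needed to conform.

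By Theorem 1(ii), the printed limit

$$\sqrt{nh}\,\{\mathcal H(\hat\alpha-\alpha)-b_h^\circ\}\to N(0,\Omega)\tag{3}$$

holds **if and only if** $\sqrt{nh}\,(b_h-b_h^\circ)\to0$. Parts (iii) and (iv) therefore give the following at once.

**Corollary 1.** *Assume the conditions of Theorem 1(i), and suppose that the derivatives appearing in $b_h^\circ$ exist.*

*(a) If $nh^{2p+3}=O(1)$, then (3) holds.*

*(b) Under (A7), if $nh^{2p+5}\to0$, then (3) holds.*

*(c) Under (A7), if $nh^{2p+5}=O(1)$, then (3) holds with $b_h^\circ+h^{p+2}\kappa$ in place of $b_h^\circ$. If $nh^{2p+5}$ has a positive limit, then (3) itself holds if and only if $\kappa=0$.*

Case (a) includes the usual optimal rate $h\asymp n^{-1/(2p+3)}$ for odd $p$. For $p=0$, the term $\kappa$ matters at the usual rate $h\asymp n^{-1/5}$. The first summand of $\kappa$ already occurs in Euclidean derivative estimation; see Ruppert and Wand (1994).

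### 3.2. Boundary Points

The same proof applies at the edge of the design.

**Theorem 2.** *Let $f$ have support $[0,1]$, let (A1)–(A6) hold one-sidedly at $0$, and let $x_0=dh$ for a fixed $d>0$. Evaluate $\theta_*,f,\Psi,\Sigma$ and $a_{p+1}$ at $0$, and restrict all integrals to $t\ge-d$. Then parts (i)–(iii) of Theorem 1 hold for the estimator and target at $x_0$.*

When $nh^{2p+3}=O(1)$, we may replace $b_h$ by $h^{p+1}\beta_1$. This gives the unconditional form of Theorem 3 of Yuan et al. for such bandwidths.

## 4. Examples

The following examples satisfy all of conditions (C1)–(C9) of Yuan et al., with $x_0=0$. The first two show that (3) needs a restriction on the bandwidth. The third shows that the smoothness of $\Psi(\cdot)$ in (A7) cannot simply be dropped. None of them is used in the proofs.

### 4.1. Scalar Responses

Let $m=1$ and $\log S=\log D(X)+\varepsilon$, with $\varepsilon$ standard normal and independent of $X$. Then $\psi=(\log S-2\log G-Y)^2$. Hence $(2\log\theta_{h,0},\theta_{h,1},\dots,\theta_{h,p})$ is the coefficient vector of the least squares polynomial fit to $\log D(ht)$ with weight $K(t)f(ht)$.

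**Example 1.** Take $p=0$, $X$ uniform on $[-1,1]$ and $\log D(x)=2x$, so that $G(x)=e^x$. By symmetry $\theta_h=1$ and $b_h=0$, whereas $b_h^\circ=u_2h^2/2$. Thus (3) fails unless $nh^5\to0$.

**Example 2.** Take $p=1$, $f(x)=(1+x)/2$ on $[-1,1]$ and $\log D(x)=x^2$. The normal equations for the intercept $\gamma_0$ and slope $\gamma_1$ are

$$\gamma_0+hu_2\gamma_1=h^2u_2,\qquad hu_2\gamma_0+u_2\gamma_1=h^3u_4 .$$

The slope component of $b_h$ is therefore $h^3(u_4-u_2^2)/(u_2-h^2u_2^2)$, while that of $b_h^\circ$ is $h^3u_4/u_2$. They differ by $-u_2h^3+O(h^5)$, so (3) fails unless $nh^7\to0$.

### 4.2. A Nonsmooth Noise Law

**Example 3.** Take $m=2$, $p=0$, $X$ uniform on $[-1,1]$, and

$$U=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad V=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

For $\tau\in\{0,1\}$, let $Q_\tau$ be the law of $\pm\tau U+\eta W$. Here the sign is fair, $W$ is an independent symmetric matrix with independent standard normal entries in its lower triangle, and $\eta>0$. Given $X=x$, let $S=e^{xV/2}e^\varepsilon e^{xV/2}$, where $\varepsilon$ has law $Q_1$ with probability $\{1+\operatorname{sgn}(x)|x|^{1/2}\}/2$ and law $Q_0$ otherwise. Then $D(x)=e^{xV}$.

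Let $A_\tau(x)$ be the value that $\Psi_1(x)$ would take if $\varepsilon$ had law $Q_\tau$. It is smooth in $x$ by congruence invariance and Lemma 1. With $\Delta=A_1(0)-A_0(0)$,

$$\Psi_1(x)=\Psi_1(0)+\tfrac12\operatorname{sgn}(x)|x|^{1/2}\Delta+O(|x|).$$

Theorem 1(iii) gives $b_h=o(h)$. Equations (9) and (11) of Appendix B then give $\int K(t)\Psi_1(ht)\{b_h-htG'(0)\}\,dt=O(h^2)$. Consequently

$$b_h=\tfrac12h^{3/2}\Bigl(\int|t|^{3/2}K\,dt\Bigr)\Psi_1(0)^{-1}\Delta G'(0)+o(h^{3/2}).$$

Each $Q_\tau$ is centred, so $G'(0)^\top A_\tau(0)G'(0)$ is the second derivative at $s=0$ of $E_{Q_\tau}g(e^\varepsilon,e^{sV})^2$. For $\eta=0$ this function equals $2\operatorname{arccosh}^2(\cosh\tau\cosh s)$. Its second derivative is $4$ if $\tau=0$ and $4\coth1$ if $\tau=1$. By Lemma 1 and dominated convergence, $\Delta G'(0)\ne0$ for small $\eta$.

For such $\eta$, the bias has exact order $h^{3/2}$, while $b_h^\circ=O(h^2)$. Thus (3) fails for $h=n^{-1/4}$, although $nh^5\to0$ and both $D$ and $f$ are smooth at $0$.

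## 5. Conclusion and Discussion

Consistency and normality about the population root hold for every degree and every admissible bandwidth, under fewer conditions than were originally imposed. The only change to the original conclusion concerns the explicit centring, and the examples show that a change is unavoidable.

Like the original theorem, ours concerns a consistent local root. For $p\ge1$ we do not show that this root is the global minimizer. It would be useful to settle that question, and to estimate $\kappa$ when selecting bandwidths for even $p$.

## Appendix A. Assumptions

**(A1)** $K$ is a continuous symmetric probability density supported in $[-1,1]$.

**(A2)** $D$ is $p+1$ times continuously differentiable near $x_0$.

**(A3)** $h\to0$ and $nh\to\infty$.

**(A4)** $f$ is continuous and positive at $x_0$.

**(A5)** Given $X=x$, $S$ has a density $f(S\mid x)$ with respect to a fixed $\sigma$-finite measure $\nu$. For $\nu$-almost every $S$, this density is continuous in $x$ at $x_0$.

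**(A6)** $\sigma^2(x)=E\{g(S,D(x))^2\mid X=x\}$ is finite near $x_0$ and continuous at $x_0$.

The last assumption is needed only for the second-order bias.

**(A7)** $D^{(p+2)}(x_0)$ exists, and $f(\cdot)$ and $\Psi(\cdot)$ are differentiable at $x_0$.

**Remark.** Conditions (C1)–(C5) of Yuan et al. give (A1)–(A5). Their (C6) includes continuity of $E\{\partial_Y\psi(S,G_0,Y(x))^{\otimes2}\mid X=x\}$, and this implies (A6). To see why, note that by (F1) the vector $\partial_Y\psi(S,G_0,Y(x))$ is the image of $\operatorname{Log}_{D(x)}S$ under a nonrandom linear map that is continuous in $x$. This map is invertible near $x_0$, because the differential of the matrix exponential at $0$ is the identity. Hence $g(S,D(x))^2$ is a quadratic form in $\partial_Y\psi$ with continuous nonrandom coefficients.

Their (C7), positive definiteness of $\mathcal N$, is replaced by Lemma 3. Their (C8) follows from Lemma 1 with $j=3$ and Lemma 2. Their (C9) is not used.

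## Appendix B. Proofs

Put $\rho(S)=g(S,D(x_0))$, $w=(1+\rho^2)^{1/2}$ and $f(x,S)=f(x)f(S\mid x)$. Let

$$\tilde S=G_0^{-1}SG_0^{-\top},\qquad P(a)=G_0^{-1}Ge^YG^\top G_0^{-\top}.$$

Then $\psi(S,a)=g(\tilde S,P(a))^2$, $P(a_0)=I$ and $\rho=\|\log\tilde S\|_F$. The letter $C$ denotes constants that do not depend on $n$, $h$ or $S$.

### B.1. Three Lemmas

**Lemma 1.** *There are $r>0$ and constants $C_j$ such that $\|\partial^j\psi(S,a)\|\le C_jw(S)$ for all $S$, all $j\ge1$ and all $|a-a_0|\le r$.*

*Proof.* Allow $a$ to be complex, keeping ordinary transposes, so that $P(a)$ is entire. Choose $r$ such that $\|P(a)-I\|_{\rm op}\le1/2$ for $|a-a_0|\le2r$. If $\lambda$ is an eigenvalue of $\tilde S^{-1}P(a)$ with unit eigenvector $\xi$, then

$$\lambda=\frac{\xi^*P(a)\xi}{\xi^*\tilde S\xi}.$$

The numerator lies within $1/2$ of $1$, and the denominator lies in $[e^{-\rho},e^\rho]$. Hence $|\arg\lambda|\le1$ and $\bigl|\log|\lambda|\bigr|\le1+\rho$. The spectrum thus lies in the open right half-plane, where the principal matrix logarithm is holomorphic. So $\psi(S,a)=\operatorname{tr}\log^2\{\tilde S^{-1}P(a)\}$ extends holomorphically to this ball, and

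$$|\operatorname{Im}\psi(S,a)|=\Bigl|2\sum_\lambda\log|\lambda|\,\arg\lambda\Bigr|\le2m(1+\rho).$$

Now take a real $a$ with $|a-a_0|\le r$ and a real unit vector $v$. The series $\psi(S,a+zv)=\sum_j\gamma_jz^j$ has real coefficients. On the circle $z=re^{i\phi}$ its imaginary part is $\sum_j\gamma_jr^j\sin j\phi$. Taking Fourier coefficients gives $|\gamma_j|r^j\le4m(1+\rho)$ for $j\ge1$. Since $j!\gamma_j=\partial^j\psi(S,a)[v,\dots,v]$, polarization completes the proof. ∎

**Lemma 2.** *As $x\to x_0$, $\int w^2\,|f(x,S)-f(x_0,S)|\,\nu(dS)\to0$.*

*Proof.* By the triangle and Minkowski inequalities,

$$\bigl|E(\rho^2\mid X=x)^{1/2}-\sigma(x)\bigr|\le g(D(x),D(x_0))\to0 .$$

By (A4)–(A6), the nonnegative functions $w^2f(x,\cdot)$ therefore converge almost everywhere to $w^2f(x_0,\cdot)$, and their integrals converge to its finite integral. Scheffé's lemma states that this implies convergence in $L^1$. ∎

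These two lemmas justify every differentiation under an integral sign below. The next lemma can be skipped by a reader who assumes (C7).

**Lemma 3.** *The matrix $\mathcal N$ is positive definite.*

*Proof.* Condition on $X=x_0$. By (1), $E\log\tilde S=0$, so (F2) gives

$$E\psi(S,a)\ge E\|\log\tilde S-\log P(a)\|_F^2=E\psi(S,a_0)+\|\log P(a)\|_F^2 .$$

The differential of $\log P$ at $a_0$ is $(\dot G,\dot Y)\mapsto J\dot G+\dot Y$, where $J\dot G=G_0^{-1}\dot G+(G_0^{-1}\dot G)^\top$. The map $J$ is injective because $G_0^{-1}\dot G$ is lower triangular. Comparing second derivatives at $a_0$ gives

$$\theta^\top\mathcal N\theta\ge2\int K(t)\,\|J\theta_0+t\theta_1+\dots+t^p\theta_p\|_F^2\,dt,$$

which is positive for $\theta\neq0$. ∎

### B.2. Proof of Theorem 1

For $h\ge0$, let $\mu_h$ be the measure $f(x_0+ht,S)\,dt\,\nu(dS)$ restricted to $|t|\le1$. Lemma 2 gives

$$\int w^2\,d|\mu_h-\mu_0|\to0.\tag{4}$$

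Let $\varphi(t,S)$ be a fixed function that vanishes for $|t|>1$ and satisfies $|\varphi|\le Cw$. The sum $\mathbb P_n\varphi=(nh)^{-1}\sum_i\varphi(t_i,S_i)$ has mean $\mu_h\varphi$ and variance at most $\mu_h\varphi^2/(nh)$. By (4) and Chebyshev's inequality,

$$\mu_h\varphi\to\mu_0\varphi,\qquad \mathbb P_n\varphi\to\mu_0\varphi\ \text{ in probability.}\tag{5}$$

Let $\Lambda(x,a)=\int\partial\psi(S,a)f(x,S)\,\nu(dS)$. By (F1), the chain rule and (1),

$$\Lambda(x,a(x))=0.\tag{6}$$

Choose $B$ so small that $|Z(t)\theta-a_0|\le r$ for all $\theta\in B$ and $|t|\le1$. By Lemma 1, the first three $\theta$-derivatives of $\ell_\theta$ are then bounded on $B$ by $CK(t)w(S)$.

*Proof of (i).* Since $Z(t)\theta_*=a_0$, we have $\mu_0\nabla\ell_{\theta_*}=0$ by (6), and $\mu_0\nabla^2\ell_{\theta_*}=f\mathcal N$. Also $\|\nabla^2\ell_\theta-\nabla^2\ell_{\theta_*}\|\le C|\theta-\theta_*|Kw$. Apply (5) to $Kw$ and to the entries of $\nabla\ell_{\theta_*}$ and $\nabla^2\ell_{\theta_*}$. For both $L=L_n$ and $L=\bar L_h$ we obtain

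$$\nabla L(\theta_*)=o_P(1),\qquad \|\nabla^2L(\theta)-f\mathcal N\|\le C|\theta-\theta_*|+o_P(1)\quad\text{uniformly on }B.\tag{7}$$

For $\bar L_h$ the error terms are nonrandom.

By Lemma 3 we can shrink $B$ so that, for some $c>0$, $\nabla^2L\succeq cI$ on $B$ with probability tending to one. On that event $L$ is strictly convex on $B$, and

$$(\theta-\theta_*)^\top\nabla L(\theta)\ge|\theta-\theta_*|\,\bigl\{c|\theta-\theta_*|-|\nabla L(\theta_*)|\bigr\}.$$

With probability tending to one, the right side is positive on the boundary of $B$. The minimizer of $L$ over $B$ is then interior, and it is the only critical point in $B$. The same inequality places it within $|\nabla L(\theta_*)|/c$ of $\theta_*$. Thus $\theta_h\to\theta_*$, and $\hat\theta=\mathcal H\hat\alpha\to\theta_*$ in probability. (Off this event, set $\hat\theta=\theta_*$.) Since $\mathcal H\alpha\to\theta_*$, part (i) follows.

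*Proof of (ii).* Put $\varphi_h=\nabla\ell_{\theta_h}$ and $\varphi_0=\nabla\ell_{\theta_*}$. Integrate $\nabla^2L_n$ along the segment from $\theta_h$ to $\hat\theta$ and use (7). With probability tending to one,

$$0=\mathbb P_n\varphi_h+\{f\mathcal N+o_P(1)\}(\hat\theta-\theta_h).\tag{8}$$

The summands of $\mathbb P_n\varphi_h$ are independent and centred, because $\mu_h\varphi_h=\nabla\bar L_h(\theta_h)=0$. Since $|\varphi_h|\le Cw$ and $|\varphi_h-\varphi_0|\le Cw|\theta_h-\theta_*|$, (4) gives

$$\operatorname{Cov}(\sqrt{nh}\,\mathbb P_n\varphi_h)=\mu_h\varphi_h^{\otimes2}\to\mu_0\varphi_0^{\otimes2}=f\mathcal N^* .$$

For each $\epsilon>0$, the Lindeberg sum is

$$\mu_h\bigl(|\varphi_h|^2\mathbf 1\{|\varphi_h|>\epsilon\sqrt{nh}\}\bigr)\le C^2\mu_0\bigl(w^2\mathbf 1\{Cw>\epsilon\sqrt{nh}\}\bigr)+C^2\!\int w^2\,d|\mu_h-\mu_0|\to0 .$$

The Lindeberg–Feller theorem (van der Vaart, 1998, Proposition 2.27) yields $\sqrt{nh}\,\mathbb P_n\varphi_h\to N(0,f\mathcal N^*)$. Part (ii) now follows from (8) and Slutsky's lemma.

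*Proof of (iii).* The rest of the proof is deterministic, and all error terms are uniform in $|t|\le1$. Let $R_h(t)=a(x_0+ht)-Z(t)\mathcal H\alpha$. By (2) and (A2), $R_h(t)=(ht)^{p+1}a_{p+1}+o(h^{p+1})$. Put $e_h(t)=Z(t)b_h-R_h(t)$, which tends to zero by (i). The equation $\nabla\bar L_h(\theta_h)=0$ reads

$$\Pi\bigl\{\Lambda\bigl(x_0+ht,\;a(x_0+ht)+e_h(t)\bigr)\bigr\}=0.\tag{9}$$

The functions $\partial\Lambda$ and $\partial^2\Lambda$ are continuous at $(x_0,a_0)$. Indeed, they are Lipschitz in $a$ uniformly for $x$ near $x_0$ by Lemma 1, and continuous in $x$ at $x_0$ by Lemma 2. By (6), as $(x,e)\to(x_0,0)$,

$$\Lambda(x,a(x)+e)=f\Psi e+o(|e|).\tag{10}$$

Substituting in (9) and using $\Pi(\Psi Zb_h)=b_h$ gives

$$b_h=\Pi(\Psi R_h)+o(|b_h|+h^{p+1})=h^{p+1}\beta_1+o(|b_h|+h^{p+1}).$$

This forces $b_h=O(h^{p+1})$ and proves (iii).

*Proof of (iv).* Taking one more term in (10) gives

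$$\Lambda(x,a(x)+e)=f(x)\Psi(x)e+\tfrac12f\,\mathcal T[e,e]+o(|e|^2).\tag{11}$$

By (iii), $e_h=h^{p+1}e_*+o(h^{p+1})$. By (A7),

$$f(x_0+ht)\Psi(x_0+ht)=f\Psi+ht(f'\Psi+f\Psi')+o(h),$$

$$R_h(t)=(ht)^{p+1}a_{p+1}+(ht)^{p+2}a_{p+2}+o(h^{p+2}).$$

The quadratic term in (11) is $O(h^{2p+2})$, which is $o(h^{p+2})$ unless $p=0$. Hence (9) becomes

$$b_h=h^{p+1}\beta_1+h^{p+2}\,\Pi\bigl\{t^{p+2}\Psi a_{p+2}-t(\Psi f'/f+\Psi')e_*-\tfrac12\mathbf 1_{\{p=0\}}\mathcal T[e_*,e_*]\bigr\}+o(h^{p+2}).$$

Inserting $e_*=Z\beta_1-t^{p+1}a_{p+1}$ in the term containing $f'/f$ shows that the coefficient of $h^{p+2}$ is $\beta_2+\kappa$. ∎

### B.3. Proof of Theorem 2

Apply Lemmas 1–3 at the base point $0$. Lemma 3 remains valid because $K$ has positive mass on $[0,1]$. Let $\mu_h$ have density $f(dh+ht,S)$ on $\{\max(-d,-1)\le t\le1\}$. Since $0\le dh+ht\le(d+1)h$, Lemma 2 again gives (4).

When $p\ge1$, the curve $a(x)$ now depends on $x_0$, but by (A2) it is $C^{p+1}$ jointly in $(x,x_0)$ near $(0,0)$. Therefore $\mathcal H\alpha\to\theta_*$, and $R_h(t)=(ht)^{p+1}a_{p+1}+o(h^{p+1})$ with $a_{p+1}$ evaluated at $0$. The same conclusions hold for $p=0$. Relation (10) uses only (6) and the continuity of $\partial\Lambda$ at the base point, so it also holds. The proofs of (i)–(iii) now apply without further change. ∎
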